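# A Short Proof of the Capacity Formula for the Linear Time-Invariant Gaussian Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the scalar, frequency-flat Gaussian relay channel with possibly noncausal linear time-invariant (LTI) relaying under average power constraints. Sung and Kim expressed its capacity as an optimization over eight amplify-and-forward subbands. Their formula is proved here with elementary linear algebra, and three subbands are shown to suffice. The converse rests on the Cauchy–Schwarz and Hadamard inequalities, and it holds at every block length for every relay matrix, time-invariant or not.

***Index Terms—*** Linear Gaussian relay channel, linear time-invariant filtering, Hadamard's inequality, amplify-and-forward

## 1. Introduction

Linear relaying lies between instantaneous amplify-and-forward (IAF) and the coding strategies of Cover and El Gamal [1]. Its capacity is a limit of non-convex matrix optimization problems of growing size. El Gamal, Mohseni and Zahedi [2] evaluated this limit for the frequency-division relay channel. For the channel in which the source and relay signals add at the destination, IAF was analyzed in [3] and LTI filtering in [4]. Sung and Kim [5] then gave a finite-letter capacity formula for possibly noncausal LTI relaying over a flat channel, with fifty modes for complex gains and eight for real gains. A later manuscript [6] notes that the eight modes may also be time segments. The proof in [5] passes to the frequency domain by the Toeplitz distribution theorem, turns the Karush–Kuhn–Tucker conditions into polynomial equations of degree seven, and counts their solutions by Bézout's theorem. We know of no simpler proof in the literature.

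In this paper we prove the formula without these tools. The key observation is that, along any one input direction, a relay matrix is no better than a scalar gain that costs no more power. Hadamard's inequality then bounds any block scheme by a mixture of IAF modes. A mixture has three resources to share, so three modes are enough, and circulant matrices realize them. This is the whole proof of Theorem 2. Corollary 1 restates the result in the form used in [5], and Corollary 2 shows that fixed stable filters approach the capacity.

Several ingredients are borrowed. The parametrization by modes comes from [2, 5], and Hadamard's inequality is the usual tool for vector Gaussian channels [7]. The elimination of modes is Carathéodory's argument, which has been used to count subbands in interference channels [8]. The use of circulant matrices is classical [9]. The step that we have not found elsewhere is inequality (9).

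**Notations:** Bold letters denote column vectors and matrices, and $\mathbf A^H$ is the conjugate transpose of $\mathbf A$. The symbol $\|\cdot\|$ is the Euclidean norm or its operator norm, and $\succeq$ is the positive semidefinite order. We write $\mathcal C(x)=\frac12\log(1+x)$.

## 2. System Model and Background

The source sends $x_s$ and the relay sends $x_r$. At time $i$, the relay and the destination observe

$$y_r[i]=ax_s[i]+w_r[i],\qquad y_d[i]=x_s[i]+bx_r[i]+w_d[i].\tag{1}$$

Here $a$ and $b$ are real constants, and the noise samples are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the source. The average power is limited to $P$ at the source and to $\gamma P$ at the relay, where $P,\gamma,\sigma^2>0$.

We need one classical fact about determinants.

**Theorem 1 (Hadamard's inequality [7]).** *If $\mathbf A$ is Hermitian and positive semidefinite, then $\det\mathbf A\le\prod_iA_{ii}$.*

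## 3. Linear Time-Invariant Relaying

### 3.1. General LTI relaying

Over a block of length $n$, a linear relay multiplies its received vector by an $n\times n$ matrix $\mathbf H$. Put

$$\mathbf N=\mathbf I+b^2\mathbf H\mathbf H^H,\qquad \mathbf G=\sigma^{-1}\mathbf N^{-1/2}(\mathbf I+ab\mathbf H).$$

For a zero-mean Gaussian input with covariance $\boldsymbol\Sigma\succeq\mathbf 0$, the mutual information per symbol is

$$R_n=\frac1{2n}\log\det(\mathbf I+\mathbf G\boldsymbol\Sigma\mathbf G^H),\tag{2}$$

and the power constraints read

$$\operatorname{tr}\boldsymbol\Sigma\le nP,\qquad \operatorname{tr}\big(\mathbf H(a^2\boldsymbol\Sigma+\sigma^2\mathbf I)\mathbf H^H\big)\le n\gamma P.\tag{3}$$

A stationary input has a Toeplitz covariance. A stable, possibly noncausal filter $\{h_k\}$ gives the Toeplitz matrix $\mathbf H=[h_{i-j}]$, and every Toeplitz matrix arises in this way. As in [5], the capacity with LTI relaying is defined by

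$$C_{LTI}=\lim_{n\to\infty}\ \sup_{\boldsymbol\Sigma,\mathbf H}R_n,\tag{4}$$

where the supremum is over Toeplitz pairs satisfying (3). We will show that the limit exists and is the same for real and for complex matrices.

Since $\mathbf H$ may be replaced by $-\mathbf H$, we assume from now on that $a,b\ge0$. Complex $a$ and $b$, with $a^2,b^2$ read as $|a|^2,|b|^2$, reduce to this case by absorbing the phase of $ab$ into $\mathbf H$.

An IAF relay with gain $\lambda\in\mathbb C$ has signal-to-noise ratio per unit source power

$$g(\lambda)=\frac{|1+ab\lambda|^2}{\sigma^2(1+b^2|\lambda|^2)}.\tag{5}$$

The best gain and the relay power it needs at full source power are (cf. [3, 4])

$$\lambda_\star=a/b,\qquad P_\star=\lambda_\star^2(a^2P+\sigma^2).$$

If $b=0$, then $g$ is constant, and we instead choose $\lambda_\star\ge0$ so that $P_\star=\gamma P$. We have $g(\lambda)\le g(|\lambda|)$, and on $[0,\infty)$ the derivative $g'(\lambda)$ has the sign of $b(a-b\lambda)$. Hence $g$ is nondecreasing on $[0,\lambda_\star]$, and

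$$g(\lambda)\le g\big(\min\{|\lambda|,\lambda_\star\}\big).\tag{6}$$

### 3.2. The capacity for LTI relaying

A *mode* $(\tau_j,\theta_j,\lambda_j)$ consists of a share $\tau_j\ge0$ of the band, a share $\theta_j\ge0$ of the source power, and a gain $\lambda_j\in\mathbb C$. An *allocation* is a finite list of modes. Its rate is

$$\Phi=\sum_j\tau_j\,\mathcal C\Big(\frac{\theta_jP}{\tau_j}\,g(\lambda_j)\Big),\tag{7}$$

where a term with $\tau_j=0$ is zero, so that $\Phi$ is continuous. The allocation is *feasible* if

$$\sum_j\tau_j=1,\qquad\sum_j\theta_j\le1,\qquad\sum_j|\lambda_j|^2(a^2\theta_jP+\tau_j\sigma^2)\le\gamma P.\tag{8}$$

Let $C_\star$ be the largest rate of a feasible allocation with three modes and gains in $[0,\lambda_\star]$. It exists by compactness.

**From matrices to modes.** Let $(\boldsymbol\Sigma,\mathbf H)$ be any pair satisfying (3), Toeplitz or not. We claim that for every unit vector $\mathbf e$ there is a real $\lambda$ such that

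$$0\le\lambda\le\|\mathbf H\mathbf e\|\qquad\text{and}\qquad\|\mathbf G\mathbf e\|^2\le g(\lambda).\tag{9}$$

Put $\mathbf v=\mathbf e+ab\mathbf H\mathbf e$. If $\mathbf v=\mathbf 0$, take $\lambda=0$. Otherwise, let $\mathbf u$ be the unit vector along the matched filter $\mathbf N^{-1}\mathbf v$, and take $\lambda=|\mathbf u^H\mathbf H\mathbf e|$. By the Cauchy–Schwarz inequality, $\lambda\le\|\mathbf H\mathbf e\|$, $\lambda\le\|\mathbf H^H\mathbf u\|$ and $|\mathbf u^H\mathbf e|\le1$. Therefore

$$\sigma^2\|\mathbf G\mathbf e\|^2=\mathbf v^H\mathbf N^{-1}\mathbf v=\frac{|\mathbf u^H\mathbf v|^2}{\mathbf u^H\mathbf N\mathbf u}=\frac{|\mathbf u^H\mathbf e+ab\,\mathbf u^H\mathbf H\mathbf e|^2}{1+b^2\|\mathbf H^H\mathbf u\|^2}\le\frac{(1+ab\lambda)^2}{1+b^2\lambda^2},$$

which proves (9).

Now let $\mathbf e_1,\dots,\mathbf e_n$ be orthonormal eigenvectors of $\boldsymbol\Sigma$ with eigenvalues $\mu_1,\dots,\mu_n$, and let $\lambda_i$ be the gain that (9) assigns to $\mathbf e_i$. The matrix $\mathbf B$ with columns $\sqrt{\mu_i}\,\mathbf G\mathbf e_i$ satisfies $\mathbf B\mathbf B^H=\mathbf G\boldsymbol\Sigma\mathbf G^H$. Since $\det(\mathbf I+\mathbf B\mathbf B^H)=\det(\mathbf I+\mathbf B^H\mathbf B)$, Theorem 1 gives

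$$R_n\le\frac1n\sum_i\mathcal C\big(\mu_i\|\mathbf G\mathbf e_i\|^2\big)\le\frac1n\sum_i\mathcal C\big(\mu_i\,g(\lambda_i)\big).\tag{10}$$

In the same basis, (3) gives $\sum_i\mu_i\le nP$ and

$$\sum_i(a^2\mu_i+\sigma^2)\lambda_i^2\le\sum_i(a^2\mu_i+\sigma^2)\|\mathbf H\mathbf e_i\|^2\le n\gamma P.\tag{11}$$

Thus the $n$ modes $\big(1/n,\ \mu_i/(nP),\ \lambda_i\big)$ form a feasible allocation of rate at least $R_n$.

**From many modes to three.** Take any feasible allocation. Discard the modes with $\tau_j=0$, and replace each gain by $\min\{|\lambda_j|,\lambda_\star\}$. This keeps the allocation feasible and, by (6), does not lower its rate.

Suppose that more than three modes remain. Multiplying $(\tau_j,\theta_j)$ by a factor $1+tz_j\ge0$ multiplies the $j$-th term of each sum in (7) and (8) by that factor. Since (8) has only three sums, some real vector $\mathbf z\ne\mathbf 0$ leaves all three independent of $t$. The rate is affine in $t$, and we choose the sign of $\mathbf z$ so that it is nondecreasing. Because $\sum_jz_j\tau_j=0$, some $z_j$ is negative. Increase $t$ from zero until a factor first vanishes, and discard the modes that vanish.

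Repeating this leaves at most three modes, and empty modes may be added if there are fewer. Hence

$$\Phi\le C_\star\quad\text{for every feasible allocation.}\tag{12}$$

These two steps lead to the capacity.

**Theorem 2.** *For the channel (1) with possibly noncausal LTI relaying, normalized so that $a,b\ge0$, the limit (4) exists and*

$$C_{LTI}=C_\star=\max_{\boldsymbol\tau,\boldsymbol\theta,\boldsymbol\lambda}\ \sum_{j=1}^3\tau_j\,\mathcal C\left(\frac{\theta_j}{\tau_j}\cdot\frac P{\sigma^2}\cdot\frac{(1+ab\lambda_j)^2}{1+b^2\lambda_j^2}\right),\tag{13}$$

*subject to $\tau_j,\theta_j\ge0$, $0\le\lambda_j\le\lambda_\star$ and (8). Moreover, $R_n\le C_\star$ for every $n$ and every pair $(\boldsymbol\Sigma,\mathbf H)$ satisfying (3), Toeplitz or not.*

*Proof: (Converse)* Combine (10), (11) and (12).

*(Achievability)* Take a maximizer of (13), discard its modes with $\tau_j=0$, and put $p_j=\theta_jP/\tau_j$. The $n$-point discrete Fourier transform has $q=\lfloor(n-1)/2\rfloor$ disjoint pairs of bins $\{k,n-k\}$, $1\le k\le q$. Give $\lfloor\tau_jq\rfloor$ pairs to mode $j$. Its number of bins $n_j$ then satisfies $n_j\le\tau_jn$ and $n_j/n\to\tau_j$.

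Let $\boldsymbol\Sigma$ and $\mathbf H$ be diagonal in the Fourier basis, with eigenvalues $p_j$ and $\lambda_j$, respectively, on the bins of mode $j$, and zero on the other bins. Both matrices are circulant, hence Toeplitz, and the pairing makes them real. They satisfy (3) by (8) and $n_j\le\tau_jn$. Finally,

$$R_n=\sum_j\frac{n_j}n\,\mathcal C\big(p_j\,g(\lambda_j)\big)\longrightarrow C_\star.\qquad\blacksquare$$

**Remark 1.**

(i) The same construction in the standard basis gives time-shared IAF, which is causal. So $C_\star$ is also the limit (4) over all input covariances and all relay matrices, or all lower triangular relay matrices.

(ii) For the strictly causal relays of [2], where $\mathbf H$ is strictly lower triangular, Theorem 2 gives only an upper bound.

The formulas of [5] follow by adding empty modes. That paper writes the relay power constraint as an equality, so we treat both forms.

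**Corollary 1 (Theorem 2 and Corollary 1 of [5]).** *Let $m\ge4$, and let the gains range over $\mathbb C$ or over $\mathbb R$. (In [5], $m=49$ and $m=7$, respectively.) Then*

$$C_{LTI}=\max_{\boldsymbol\tau,\boldsymbol\theta,\boldsymbol\lambda}\ \tau_0\,\mathcal C\Big(\frac{\theta_0P}{\tau_0\sigma^2}\Big)+\sum_{j=1}^m\tau_j\,\mathcal C\left(\frac{\theta_j}{\tau_j}\cdot\frac P{\sigma^2}\cdot\frac{|1+ab\lambda_j|^2}{1+b^2|\lambda_j|^2}\right),\tag{14}$$

*subject to $\tau_j,\theta_j\ge0$, $\sum_{j=0}^m\tau_j=\sum_{j=0}^m\theta_j=1$ and $\sum_{j=1}^m|\lambda_j|^2(a^2\theta_jP+\tau_j\sigma^2)\le\gamma P$. If the last constraint is an equality, the supremum is still $C_{LTI}$, and it is attained if and only if $\gamma P\le P_\star$.*

*Proof:* The objective is $\Phi$ with $\lambda_0=0$, so it is at most $C_\star$ by (12). To attain $C_\star$, put a maximizer of (13) in modes 1 to 3, set $\theta_0=1-\theta_1-\theta_2-\theta_3$, and set all other variables to zero. Call this allocation $A$.

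For the equality form, multiply all shares in $A$ by $1-\epsilon$. Give mode 4 the shares $\tau_4=\theta_4=\epsilon$ and a real gain that uses up the remaining relay power. The rate is at least $(1-\epsilon)C_\star$, so the supremum is $C_\star$.

If $\gamma P\le P_\star$, start from $A$, and continuously transfer $\theta_0$ to $\theta_1$ while raising $\lambda_1,\lambda_2,\lambda_3$ to $\lambda_\star$. The rate does not decrease. The relay power starts at or below $\gamma P$ and ends at $P_\star$, so it equals $\gamma P$ at some point.

If $\gamma P>P_\star$, then $b>0$ and $\lambda_\star$ is the only maximizer of $g$. By strict concavity of $\mathcal C$,

$$\Phi\le\mathcal C\big(Pg(\lambda_\star)\big)=\mathcal C\big((1+a^2)P/\sigma^2\big),\tag{15}$$

with equality exactly when $\theta_j=\tau_j$ for all $j$ and $\lambda_j=\lambda_\star$ whenever $\tau_j>0$. Such allocations use relay power $P_\star<\gamma P$. They are therefore the maximizers of (14), and none of them meets the equality constraint. $\blacksquare$

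Thus the value stated in [5] is correct in all cases, with "max" read as "sup" when $\gamma P>P_\star$.

Definition (4) lets the filter depend on $n$. One may instead fix the filter and the input spectrum before letting $n$ grow, as in [4]. The ideal filter bank of [5] needs smoothing for this purpose, because a stable filter has a continuous frequency response. The next result, which is not used above, shows that both definitions give the same value.

**Corollary 2.** *For each $\epsilon\in(0,1)$ there are a real symmetric relay filter with finitely many taps and a stationary Gaussian input, both independent of $n$, that satisfy (3) for all large $n$ and have $\lim_nR_n>(1-\epsilon)C_{LTI}$.*

*Proof:* Take the modes used in the achievability proof. Let $S$ and $\Lambda$ be even step functions on $[-\pi,\pi]$ that equal $p_j$ and $\lambda_j$, respectively, on disjoint bands of relative width $(1-\epsilon/2)\tau_j$, and vanish elsewhere. Writing $\langle\cdot\rangle$ for the average over frequency, we have

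$$\langle S\rangle<P,\qquad\langle\Lambda^2(a^2S+\sigma^2)\rangle<\gamma P,\qquad\langle\mathcal C(Sg(\Lambda))\rangle>(1-\epsilon)C_\star.\tag{16}$$

The Fejér means of $S$ and $\Lambda$ are even, nonnegative, uniformly bounded trigonometric polynomials that converge at every point of continuity. By dominated convergence, we may replace $S$ and $\Lambda$ by their means of some order $L$ and keep (16). Use their Fourier coefficients as the input autocovariances and the filter taps.

For $n>2L$, consider the circulant pair with eigenvalues $S(2\pi k/n)$ and $\Lambda(2\pi k/n)$. Its powers per symbol and its rate are Riemann sums for the three averages in (16). It remains to compare this pair with the Toeplitz pair. Corresponding matrices differ only in two $L\times L$ corners, and their norms are bounded in $n$. Write $2nR_n=\log\det\mathbf M-\log\det\mathbf N$, where

$$\mathbf M=\mathbf N+\sigma^{-2}(\mathbf I+ab\mathbf H)\boldsymbol\Sigma(\mathbf I+ab\mathbf H)^H\succeq\mathbf N\succeq\mathbf I.$$

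Passing from one pair to the other changes $\mathbf M$, $\mathbf N$ and the matrices in (3) by terms of bounded rank and bounded norm. Hence the traces in (3) change by $O(1)$. So does $2nR_n$, because $\log x\le x-1$ gives, in nats and for any $\mathbf X,\mathbf Y\succeq\mathbf I$,

$$\log\det\mathbf X-\log\det\mathbf Y\le\operatorname{tr}\big(\mathbf Y^{-1}(\mathbf X-\mathbf Y)\big)\le\operatorname{rank}(\mathbf X-\mathbf Y)\,\|\mathbf X-\mathbf Y\|.$$

Dividing by $n$ completes the proof. $\blacksquare$

## 4. Numerical Results

We illustrate the formula with $a=1$, $b=2$ and $\gamma=\sigma^2=1$, a channel also examined in [5]. Here $\lambda_\star=1/2$ and $P_\star=(P+1)/4$. For $P\ge1/3$, the single mode $(1,1,1/2)$ is feasible and attains (15), so $C_{LTI}=\mathcal C(2P)$, in agreement with [3].

At low power it pays to leave part of the band empty, as observed in [4]. For $P=1/99$, the following values are obtained in closed form. Both allocations use the full source and relay powers.

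| Scheme | Active mode $(\tau,\theta,\lambda)$ | Rate in nats |
|---|---|---|
| IAF on the whole band | $(1,\ 1,\ 1/10)$ | $\frac12\ln\frac{145}{143}\approx0.00694$ |
| IAF on one subband, silence elsewhere | $(8/99,\ 1,\ 1/3)$ | $\frac4{99}\ln\frac{129}{104}\approx0.00870$ |
| Upper bound (15) | — | $\frac12\ln\frac{101}{99}\approx0.01000$ |

## 5. Conclusion

We have given an elementary proof of the Sung–Kim capacity formula for possibly noncausal LTI relaying over the flat Gaussian relay channel, and have reduced the number of subbands from eight to three. The converse works in the eigenbasis of the input covariance and never uses the Toeplitz structure. It therefore needs no spectral approximation, and it shows that time-varying linear relays do no better on this channel.
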